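# The Width of Linear Autoencoder Networks for Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many hidden units a linear autoencoder network needs to reproduce a set of trees exactly, when the shapes are given and each label ranges independently over a prescribed set. We prove a min–max formula for the worst case. For generic real labels the answer is the size of a maximum matching between nodes and paths. The decoder of every network of that size is then, up to a change of basis, a shift register joined to a lookup table, and we determine which unseen shapes it reproduces. For generic labels of fixed dimension, a uniformly random binary tree with $N$ nodes needs $(4+o(1))N/\log_2 N$ units on average. The formula fails when nodes are shared. For trees it also shows that the Hankel matrix of a generically weighted finite language attains its structural rank, which yields a provably correct basis selection rule for such weighted automata.

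## 1 Introduction

Recursive autoencoders map a structure to a vector from which it can be rebuilt node by node ([Pollack, 1990]). The linear case is well understood as a problem of linear algebra. For vectors, training reduces to principal component analysis ([Baldi and Hornik, 1989]). For sequences and trees, [Sperduti, 2013] gives an exact solution in closed form, from the singular value decomposition of a data matrix $\mathbf{\Xi}$ with one row for each node and one block of columns for each path. The number of hidden units of this solution is the rank of $\mathbf{\Xi}$.

In this paper we ask what that rank is. It is at most the number of nodes, and at most the number of paths times the label dimension, but both bounds can be far too large. We want to know how much of it is dictated by the shapes of the trees.

If the entries of $\mathbf{\Xi}$ could be chosen independently, matching theory would give the answer ([Edmonds, 1967]). They cannot, since the label of a node appears again in the row of each of its ancestors. Finding the largest rank of a matrix with repeated variables is Edmonds' problem, and a deterministic polynomial algorithm for it would imply circuit lower bounds ([Kabanets and Impagliazzo, 2004]). Our main result is that the repetitions occurring in a forest never lower the largest rank. This holds over every field and for arbitrary sets of admissible labels, so it covers real-valued labels, symbols with a fixed embedding, and labels known in advance.

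The closest earlier result concerns sequences, for which $\mathbf{\Xi}$ is block Toeplitz. When each label coordinate is either free or zero, [Reißig, 2004] proves that the largest rank is a matching number and is attained with values in $\{0,1\}$. Fixed nonzero coefficients can be handled by the theory of mixed polynomial matrices ([Murota, 2000]). Both approaches use the fact that a path in a sequence is determined by its length, and we claim no novelty for sequences. A matching formula is also known for operators cut at one position at a time, where no variable is repeated ([Ren *et al.*, 2020]).

For a single tree with scalar labels, $\mathbf{\Xi}$ is the Hankel matrix of a weighted finite language. [Quattoni *et al.*, 2017] select a block of this matrix by a maximum matching between prefixes and suffixes. They remark, without proof, that the matching number is the size of the minimal automaton for the hardest function with the given support. Their guarantee for the selected block rests on a "weak matching property", which they support by experiments. We prove the remark, show that the property can fail for all weights on a given support, and give a rule that is correct for generic weights.

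We first recall the cases of vectors and sequences (Sections 2.1 and 2.2). We then prove the formula for trees (Section 2.3) and show that it does not extend to graphs (Section 2.4). Section 3 describes the minimal networks for real labels, Section 4 treats weighted automata, and Section 5 concludes.

## 2 Width for Vectors and Structures

A data set is a forest with node set $V$, where $N=|V|\ge1$. Each node $u$ has $b$ child slots and a label $\mathbf{x}_u\in\mathbb{R}^k$. For a word $w$ over $\{1,\dots,b\}$, let $uw$ be the node reached from $u$ by following $w$, if there is one. The words for which $uw$ exists form the set $\Pi(u)$ of *paths* of $u$, which includes the empty word $\epsilon$.

A network of *width* $p$ computes states $\mathbf{y}_u\in\mathbb{R}^p$ by

$$\mathbf{y}_u=\mathbf{A}\mathbf{x}_u+\sum_{c=1}^b\mathbf{B}_c\mathbf{y}_{uc},\tag{1}$$

where an empty slot has state $\mathbf{0}$. It *reproduces* a tree if its decoding matrix $\mathbf{C}$ satisfies, at every node of that tree,

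$$\mathbf{C}\mathbf{y}_u=(\mathbf{x}_u,\mathbf{y}_{u1},\dots,\mathbf{y}_{ub}).\tag{2}$$

We view the row $\xi_u$ of $\mathbf{\Xi}$ as a function from words to $\mathbb{R}^k$, equal to $\mathbf{x}_{uw}$ for $w\in\Pi(u)$ and to $\mathbf{0}$ elsewhere. We write $e_w\otimes\ell$ for the function with value $\ell$ at $w$ and $\mathbf{0}$ elsewhere. The *pop* operators are defined by $(P_sf)(w)=f(sw)$. Thus $P_c\xi_u=\xi_{uc}$, which is zero if the slot is empty, and the row space $K$ of $\mathbf{\Xi}$ is invariant under all pops.

The following lemma is a form of classical realization theory ([Carlyle and Paz, 1971; Fliess, 1974]). That the rank suffices is shown in [Sperduti, 2013].

**Lemma 1** *(Width and Rank)* The least width of a network reproducing the forest is $\operatorname{rank}\mathbf{\Xi}$. Every network of that width reproducing the forest has, after identifying its state space with $K$, the states $\mathbf{y}_u=\xi_u$ and the decoder

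$$\mathbf{C}f=(f(\epsilon),P_1f,\dots,P_bf).\tag{3}$$

It reproduces a new tree if and only if the row of the root of that tree lies in $K$.

*Proof:* Split $\mathbf{C}$ into blocks $\mathbf{C}_0,\dots,\mathbf{C}_b$ and put $(D\mathbf{y})(c_1\cdots c_n)=\mathbf{C}_0\mathbf{C}_{c_n}\cdots\mathbf{C}_{c_1}\mathbf{y}$. On a reproduced tree, eq. (2) gives $D\mathbf{y}_u=\xi_u$. Hence $p\ge\dim K$. Conversely, the map (3) is injective on $K$. Taking $\mathbf{E}=[\mathbf{A}\ \mathbf{B}_1\cdots\mathbf{B}_b]$ to be a left inverse gives $\mathbf{y}_u=\xi_u$, by induction from the leaves.

If $p=\dim K$, the states span $\mathbb{R}^p$ and $D$ is an isomorphism onto $K$. Eq. (3) and $\mathbf{E}\mathbf{C}=\mathbf{I}$ hold on the states, hence everywhere. If the root row of a new tree lies in $K$, so do all its rows, and the same induction shows that the tree is reproduced. Conversely, the root row of a reproduced tree lies in the range of $D$. ■

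We now let the labels vary. The matrix $\mathbf{\Xi}$ makes sense over any field $\mathbb{F}$. For each node $v$, fix a nonempty set $X_v\subseteq\mathbb{F}^k$, and call a labelling *admissible* if $\mathbf{x}_v\in X_v$ for all $v$. Define

$$p^*=\max\{\operatorname{rank}\mathbf{\Xi}:\text{the labelling is admissible}\}.$$

Let $R_u$ be the linear span of the rows $\xi_u$ over all admissible labellings, and put $R_S=\sum_{u\in S}R_u$ for $S\subseteq V$. The rows indexed by $S$ lie in $R_S$, and every other row adds at most one dimension. Therefore

$$p^*\le\min_{S\subseteq V}\big(|V\setminus S|+\dim R_S\big).\tag{4}$$

### 2.1 Vectors

When all nodes are isolated, the rows are chosen independently and equality holds in (4). This is Rado's theorem in deficiency form ([Rado, 1942; Perfect, 1969]): given nonempty sets of vectors $Y_u$, $u\in V$, the largest rank of a family $y_u\in Y_u$ is

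$$\min_{S\subseteq V}\Big(|V\setminus S|+\dim\operatorname{span}\bigcup_{u\in S}Y_u\Big).$$

For a general forest, the right side of (4) is thus the rank we could reach if each node chose its own private labelling of its subtree.

### 2.2 Sequences

For $b=1$, the child of an item is the item before it. With unrestricted labels and sequences of lengths $n_1,n_2,\dots$, Reißig's theorem gives

$$p^*=\min_{h\ge0}\Big(kh+\sum_i\max(n_i-h,0)\Big).$$

This can be read as a network. It spends $kh$ units on a register holding $h$ consecutive items, and one more unit on each prefix too long for the register.

### 2.3 Trees

Consider first the binary tree $x_7(x_5(x_1,x_2),x_6(x_3,x_4))$ used as an example in [Sperduti, 2013], with scalar labels. Its matrix is

$$\mathbf{\Xi}=\begin{bmatrix}x_1&0&0&0&0&0&0\\x_2&0&0&0&0&0&0\\x_3&0&0&0&0&0&0\\x_4&0&0&0&0&0&0\\x_5&x_1&x_2&0&0&0&0\\x_6&x_3&x_4&0&0&0&0\\x_7&x_5&x_6&x_1&x_2&x_3&x_4\end{bmatrix}.$$

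The first six rows lie in three columns, so (4) gives $p^*\le4$. The rank is $4$ when $x_1(x_1x_4-x_2x_3)\ne0$. In a larger forest, repeated labels might force further dependencies, and Section 4 shows that they do so in submatrices of $\mathbf{\Xi}$. They never lower the largest rank of the whole matrix.

**Theorem 1** *(Width Formula)* For every forest, every field and all nonempty label sets $X_v$,

$$p^*=\min_{S\subseteq V}\big(|V\setminus S|+\dim R_S\big).\tag{5}$$

The value depends only on the affine hulls of the $X_v$. Given an affine basis of each $X_v$, both $p^*$ and a labelling attaining it can be found deterministically with polynomially many field operations.

We first prove equality for indeterminate labels, and then replace these by admissible ones. For each $v$, choose an affine basis

$$\bar{\mathbf{x}}_v,\quad\bar{\mathbf{x}}_v+\ell_{v,1},\quad\dots,\quad\bar{\mathbf{x}}_v+\ell_{v,d_v}\tag{6}$$

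of the affine hull of $X_v$, consisting of points of $X_v$. Let $\bar\xi_u$ be the rows for the labelling $\bar{\mathbf{x}}$. Changing one label at a time shows that

$$R_u=\operatorname{span}\big(\{\bar\xi_u\}\cup\{e_w\otimes\ell_{uw,j}:w\in\Pi(u),\ 1\le j\le d_{uw}\}\big).\tag{7}$$

The *generic labelling* is $\mathbf{x}_v=\bar{\mathbf{x}}_v+\sum_j\theta_{v,j}\ell_{v,j}$, where the $\theta_{v,j}$ are independent indeterminates. Its matrix has entries in the field $\mathbb{F}(\theta)$.

The next proof differentiates a linear relation, a classical device for matrices of maximal rank in a linear family (cf. [Flanders, 1962; Ivanyos *et al.*, 2010]). The derivative mixes all occurrences of a label, and we use the pop operators to separate them.

**Lemma 2** *(Generic Labels)* For some $S\subseteq V$, the generic labelling has rank at least $|V\setminus S|+\dim R_S$.

*Proof:* We work over $\mathbb{F}(\theta)$. Let $S$ be the set of nodes $u$ such that $\alpha_u\ne0$ in some relation

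$$\sum_{t\in V}\alpha_t\xi_t=0.\tag{8}$$

Let $K_S$ be the span of the rows indexed by $S$. These rows have the same space of relations as the rows indexed by $V$, so

$$\operatorname{rank}\mathbf{\Xi}=|V\setminus S|+\dim K_S.$$

It suffices to prove that $R_S\subseteq K_S$.

Applying $P_c$ to (8) gives $\sum_t\alpha_t\xi_{tc}=0$, where the sum is over the nodes with a $c$-th child. In a forest the map $t\mapsto tc$ is injective, so the coefficient of $\xi_{uc}$ in this relation is $\alpha_u$. Thus $S$ contains the children of its members, and $K_S$ is invariant under all pops.

Fix $u\in S$, a path $w\in\Pi(u)$ and an index $j$. Put $v=uw$ and $\ell=\ell_{v,j}$. Let $v_0=v,v_1,\dots,v_d$ be the nodes on the way from $v$ up to its root, and let $w_i$ be the path from $v_i$ to $v$. Then $w_i$ is the suffix of $w_d$ of length $i$, and $u=v_{|w|}$.

Take a relation (8) with $\alpha_u\ne0$, and apply the formal derivative $\partial=\partial/\partial\theta_{v,j}$. We have $\partial\xi_{v_i}=e_{w_i}\otimes\ell$, and all other rows have derivative zero. Since $\alpha_t=0$ outside $S$,

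$$g:=\sum_{i=0}^d\alpha_{v_i}\,e_{w_i}\otimes\ell=-\sum_{t\in S}(\partial\alpha_t)\,\xi_t\ \in K_S.$$

Let $m$ be the largest index with $\alpha_{v_m}\ne0$, so that $m\ge|w|$. We show by induction on $i\le m$ that $e_{w_i}\otimes\ell\in K_S$.

Write $w_m=sw_i$ and apply $P_s$ to $g$. The term of index $m$ becomes $\alpha_{v_m}e_{w_i}\otimes\ell$. A term of index $n<m$ vanishes unless $w_n$ begins with $s$. In that case it becomes a multiple of $e_{w'}\otimes\ell$, where $w'$ is a suffix of $w_n$ of length $n-(m-i)<i$. Such terms lie in $K_S$ by induction. Since $P_sg\in K_S$, the claim follows.

In particular $e_w\otimes\ell_{uw,j}\in K_S$ for all $u\in S$ and all $w,j$. Subtracting multiples of these vectors from $\xi_u$ gives $\bar\xi_u\in K_S$. By (7), $R_S\subseteq K_S$. ■

Minors of $\mathbf{\Xi}$ can have high degree in a single label, so it is not evident that a small set $X_v$ contains a good value. The next lemma reduces this question to one affine condition.

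**Lemma 3** *(Ancestors of a Node)* Consider any labelling over any field. Let $v_0=v,v_1,\dots,v_d$ be a node and its successive ancestors, and let $K_0$ be the span of the rows of all other nodes. There is $m\in\{0,\dots,d+1\}$ such that $\xi_{v_i}\notin K_0$ exactly when $i\ge m$, and

$$\operatorname{rank}\mathbf{\Xi}=\dim K_0+d+1-m.$$

*Proof:* The other nodes form a set closed under taking children, so $K_0$ is invariant under pops. A pop sends $\xi_{v_i}$ to $\xi_{v_{i-1}}$. Hence $\xi_{v_i}\in K_0$ implies $\xi_{v_{i-1}}\in K_0$, which gives $m$.

Suppose that $\sum_{i=m}^n\beta_i\xi_{v_i}\in K_0$ with $\beta_n\ne0$. Let $s$ be the path from $v_n$ to $v_m$. For $i<n$, the vector $P_s\xi_{v_i}$ is zero, or the row of a node outside the chain, or $\xi_{v_{i-(n-m)}}$. In each case it lies in $K_0$. Applying $P_s$ therefore gives $\beta_n\xi_{v_m}\in K_0$, a contradiction. So $\xi_{v_m},\dots,\xi_{v_d}$ are independent modulo $K_0$. ■

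*Proof of Theorem 1:* Start from the generic labelling and fix a node $v$. We claim that its label can be replaced by one of the points (6) without lowering the rank.

Apply Lemma 3, and note that $K_0$ is spanned by rows that do not involve $\mathbf{x}_v$. If $m=d+1$, any point will do. Otherwise, observe that $\xi_{v_m}$ is an affine function of $\mathbf{x}_v$, and that the generic label is an affine combination of the points (6). If $\xi_{v_m}$ lay in $K_0$ at each of these points, it would lie in $K_0$ generically. So $\xi_{v_m}\notin K_0$ at one of them. At that point the index in Lemma 3 is at most $m$, which proves the claim.

Treating the nodes one after another gives an admissible labelling whose rank is at least the generic rank. Together with Lemma 2 and (4), this proves (5). By (7), the value depends only on the affine hulls.

By Rado's theorem, (5) is the largest size of an independent set that takes at most one vector from each of the lists (7). This is a matroid intersection problem of polynomial size ([Edmonds, 1970]). To find an optimal labelling, visit the nodes in turn and replace $X_v$ by a single point of (6) that leaves (5) unchanged. Such a point exists, because restricting $X_v$ to the points (6) preserves its affine hull. ■

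For unrestricted labels the formula becomes combinatorial. Say that $u$ *fits* a finite set of words $W$ if $\Pi(u)\subseteq W$, and put

$$\operatorname{cost}(W)=k|W|+\#\{u\in V:u\text{ does not fit }W\}.$$

**Corollary 1** *(Real Labels)* If $X_v=\mathbb{R}^k$ for all $v$, then $p^*=\min_W\operatorname{cost}(W)$. Equivalently, $p^*$ is the largest number of nodes that can each be assigned one of their own paths, with no path assigned more than $k$ times. The rank equals $p^*$ for almost every labelling, and for some labelling with values in $\{0,1\}^k$.

*Proof:* Here $\dim R_S=k\,|\bigcup_{u\in S}\Pi(u)|$. Given $S$, take $W=\bigcup_{u\in S}\Pi(u)$; given $W$, let $S$ be the set of nodes that fit it. This shows that (5) equals the least cost. Rado's theorem, applied to the unit vectors in each $R_u$, gives the assignment form. A minor that is nonzero for one labelling is nonzero almost everywhere. Finally, the affine hull of $\{0,1\}^k$ is $\mathbb{R}^k$. ■

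### 2.4 Graphs

The definitions of $\mathbf{\Xi}$ and $p^*$ apply unchanged to a directed acyclic graph with numbered child slots. Confluent edges are singled out in [Sperduti, 2013] as an obstacle, and the following reduction shows that they bring back all of Edmonds' problem. A related hardness result for cyclic submodules appears in [Ivanyos *et al.*, 2010].

**Proposition 1** *(Shared Leaves)* Let $\mathbf{M}$ be an $n\times n$ matrix, $n\ge2$, whose entries are rational constants or real variables, possibly repeated. Put $L=\lceil\log_2n\rceil$. One can build in polynomial time an acyclic graph with $b=2$ and $k=1$, in which only leaves are shared and each $X_v$ is a point or $\mathbb{R}$, such that

$$p^*=2^L-1+\max\operatorname{rank}\mathbf{M}.$$

*Proof:* Choose distinct words $w_1,\dots,w_n$ of length $L$. For each row $r$, build a tree whose leaves are at these paths. Label its inner nodes by $0$ and its leaf at $w_j$ by $\mathbf{M}_{rj}$. Merge all leaves carrying the same variable. For each word of length less than $L$, add a chain spelling that word, with label $1$ at its last node and $0$ elsewhere.

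The rows of the $n$ roots form $\mathbf{M}$, in columns of length $L$. All other rows are supported on the $2^L-1$ shorter words, and the chains provide every unit vector there. ■

For $\mathbf{M}=\begin{bmatrix}x&y\\x&y\end{bmatrix}$ we get $p^*=2$, while the right side of (5) is $3$. So the formula already fails when two roots share two leaves.

## 3 Minimal Networks for Real Labels

Throughout this section, the data form a forest and $X_v=\mathbb{R}^k$ for all $v$.

### 3.1 What the Network Learns

The indicator that a node fits $W$ is supermodular in $W$. Hence

$$\operatorname{cost}(W\cup W')+\operatorname{cost}(W\cap W')\le\operatorname{cost}(W)+\operatorname{cost}(W'),$$

and a union of minimizers is a minimizer. A minimizer is also the union of the sets $\Pi(u)$ that it contains, since any other word could be deleted. There is thus a largest minimizer $W^*$, and it depends only on the shapes and on $k$.

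**Theorem 2** *(Register and Table)* For almost every labelling, every network of width $p^*$ that reproduces the forest has the following properties.

*i)* If the root of a new shape fits $W^*$, the network reproduces that shape under every labelling. Otherwise, the labellings under which it does so form a proper linear subspace.

*ii)* In a suitable basis there are $k$ *register* units for each $w\in W^*$, and one *table* unit for each node that does not fit $W^*$. The state of a fitting node holds $\mathbf{x}_{uw}$ at address $w$ for each $w\in\Pi(u)$, and is zero elsewhere. The state of any other node is its table unit. The decoder reads the register at $\epsilon$, passes address $cw$ to address $w$ of child $c$, and sends the table unit of $u$ to $(\mathbf{x}_u,\mathbf{y}_{u1},\dots,\mathbf{y}_{ub})$.

*Proof:* The space $K$ lies in the span of the unit vectors supported on $W^*$ and the rows of the nodes that do not fit. These are $\operatorname{cost}(W^*)=p^*$ vectors. When $\dim K=p^*$, they therefore form a basis of $K$. By Lemma 1, every tree whose root fits $W^*$ is reproduced.

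Now add to the forest a shape whose root does not fit $W^*$. Every old minimizer is contained in $W^*$, so its cost rises. Every other set already had cost above $p^*$. By Corollary 1, the enlarged matrix has a minor of order $p^*+1$ that is a nonzero polynomial. For almost every old labelling, it remains a nonzero polynomial in the new labels. As there are countably many shapes, this holds for all such shapes at once.

For some new labels, then, a new row lies outside $K$. Since $K$ is invariant under pops, so does the new root row. That row is linear in the new labels, and Lemma 1 gives *i)*.

If $u$ fits $W^*$, the shape below $u$ is reproduced under every labelling, and so is the shape below each child of $u$. By *i)*, these children fit $W^*$. Since $W^*$ is the union of the path sets that it contains, $cw\in W^*$ implies $w\in W^*$. Writing (3) in the basis above now gives *ii)*. ■

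In the example of Section 2.3, $W^*=\{\epsilon,1,2\}$. Three units form a register and the fourth stores the root. The network reproduces every tree of height at most one, and almost no labelling of any taller shape.

### 3.2 Random Trees

The *height* of a node is the length of its longest path. Let $n_h$ be the number of nodes of height at least $h$. When children are ordered at random, these numbers determine the expected width up to a constant factor.

**Theorem 3** *(Random Child Order)* Let $b\ge2$, and permute the slots of every node independently and uniformly. For all integers $h\ge0$ and $0\le m\le n_h$,

$$m-\frac{m^2}{2kb^h}\ \le\ \mathbb{E}\,p^*\ \le\ k\,\frac{b^h-1}{b-1}+n_h.\tag{9}$$

If $\Phi$ is the minimum of the right side over $h$, then $\Phi/6\le\mathbb{E}\,p^*\le\Phi$.

*Proof:* The right side of (9) is the cost of the set of words shorter than $h$.

For the left side, choose $m$ nodes of height at least $h$, and a downward route of length $h$ from each, before permuting. Let $w_u$ be the word that the route from $u$ spells afterwards. We claim that $\Pr(w_u=w_{u'})=b^{-h}$ for $u\ne u'$.

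If $u$ and $u'$ have equal depth, their routes are disjoint and the words are independent and uniform. If $u'$ is deeper, reveal the permutations in order of depth. The $j$-th letter of $w_{u'}$ is uniform given all permutations at smaller depths. These determine the first $j$ letters of $w_u$ and the first $j-1$ letters of $w_{u'}$, which proves the claim.

Give each chosen node an independent uniform index $i_u\in\{1,\dots,k\}$. By Corollary 1, $p^*$ is at least the number of distinct pairs $(w_u,i_u)$. This is at least $m$ minus the number of coinciding pairs, which gives (9).

Let $h$ be least with $n_h\le kb^h$. Taking $m=n_h$ gives $n_h\le2\,\mathbb{E}\,p^*$. If $h\ge1$, using level $h-1$ and $m=kb^{h-1}$ gives $kb^{h-1}\le2\,\mathbb{E}\,p^*$. Since $(b^h-1)/(b-1)\le2b^{h-1}$, we obtain $\Phi\le6\,\mathbb{E}\,p^*$. ■

**Corollary 2** *(Uniform Binary Trees)* For fixed $k$ and a uniformly random binary tree with $N$ nodes, where each node has an optional left and an optional right child,

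$$\mathbb{E}\,p^*=(4+o(1))\frac{N}{\log_2N}.$$

*Proof:* We estimate $\mathbb{E}\,n_h$ by a standard count of subtrees. Put $\beta_j=\binom{2j}{j}4^{-j}\sim(\pi j)^{-1/2}$. There are $4^N\beta_N/(N+1)$ trees with $N$ nodes. Removing a subtree with $m$ nodes leaves a tree with $N-m$ nodes and a marked empty slot. So a given tree with $m$ nodes occurs as the subtree of a node

$$(N+1)\,4^{-m}\beta_{N-m}/\beta_N$$

times on average.

Here $4^{-m}$ is the probability of that tree under the law $\tau$ in which each child is present independently with probability $1/2$. Under $\tau$, size $m$ has probability $\beta_m/(m+1)$. It follows that sizes above $\sqrt N$ have probability $O(N^{-1/4})$ under $\tau$, and account for $O(N^{3/4})$ nodes of the uniform tree on average. For smaller sizes, $\beta_{N-m}/\beta_N\to1$ uniformly.

The probability $q_h$ of height at least $h$ under $\tau$ satisfies $q_{h+1}=q_h-q_h^2/4$. Hence $q_h\to0$ and $1/q_{h+1}-1/q_h\to1/4$, so $q_h\sim4/h$. For $h\sim\log_2N$ we conclude that $\mathbb{E}\,n_h\sim4N/\log_2N$.

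The uniform law is invariant under random permutation of the slots, so we may average (9) over it. For the upper bound take $h=\lfloor\log_2N-2\log_2\log_2N\rfloor$. For the lower bound take $h=\lceil\log_2N+2\log_2\log_2N\rceil$ and $m=n_h\le N$. In both cases the term other than $n_h$ is $O(N/\log^2N)$. ■

### 3.3 Approximate Reconstruction

The value $p^*$ is not an effect of infinite precision. Whatever the encoder, the rows $D\mathbf{y}_u$ produced by a linear decoder of width $p$ form a matrix of rank at most $p$. The next result shows that saving a fixed fraction of the $p^*$ units causes an error that is at least inverse polynomial.

**Proposition 2** *(Gaussian Labels)* There is an absolute constant $c_0>0$ with the following property. Let all label coordinates be independent standard Gaussians, and let $0<\eta,\delta<1$. With probability at least $1-\delta$, every matrix $\mathbf{Z}$ of rank at most $(1-\eta)p^*$ satisfies

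$$\|\mathbf{\Xi}-\mathbf{Z}\|_2\ge\left(\frac{c_0\,\delta^{3/2}}{N^2\sqrt k}\right)^{1/\eta}.$$

*Proof:* By Corollary 1, some minor $\Delta$ of order $p^*$ is a nonzero homogeneous polynomial with integer coefficients. These are also its top-degree coefficients in the basis of monic Hermite polynomials, so $\mathbb{E}\,\Delta^2\ge1$.

The inequality of [Carbery and Wright, 2001] states that a nonzero polynomial $Q$ of degree at most $d$ in standard Gaussians satisfies $\Pr(|Q|\le\gamma^d(\mathbb{E}\,Q^2)^{1/2})\le C_0d\gamma$ for $\gamma>0$, with an absolute constant $C_0\ge1$. Taking $\gamma=\delta/(2C_0N)$ gives $|\Delta|\ge\gamma^{p^*}$ with probability at least $1-\delta/2$.

Since $\mathbb{E}\|\mathbf{\Xi}\|_F^2\le kN^2$, we also have $\|\mathbf{\Xi}\|_2\le M:=N\sqrt{2k/\delta}$ with probability at least $1-\delta/2$. Put $r=\lfloor(1-\eta)p^*\rfloor$. On both events, the singular values of $\mathbf{\Xi}$ satisfy

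$$\gamma^{p^*}\le|\Delta|\le\sigma_1\cdots\sigma_{p^*}\le M^{p^*}\sigma_{r+1}^{\,p^*-r}.$$

As $\gamma/M\le1$ and $p^*-r\ge\eta p^*$, we get $\sigma_{r+1}\ge(\gamma/M)^{1/\eta}$. Finally, $\|\mathbf{\Xi}-\mathbf{Z}\|_2\ge\sigma_{r+1}$. ■

## 4 Basis Selection for Weighted Automata

Let $f$ be a real function on words, supported in a nonempty finite language $\mathcal{L}$. Its Hankel matrix $\mathbf{H}$ has entries $f(uw)$, with rows indexed by the prefixes $u$ and columns by the suffixes $w$ of words in $\mathcal{L}$. Its rank is the least number of states of a weighted automaton computing $f$ ([Carlyle and Paz, 1971; Fliess, 1974]).

Join $u$ to $w$ when $uw\in\mathcal{L}$. The matching number $\nu$ of this bipartite graph is the *structural rank*. A maximum matching selects a $\nu\times\nu$ block of $\mathbf{H}$, and [Quattoni *et al.*, 2017] prove that this block has the rank of $\mathbf{H}$ under their weak matching property. That property says that every submatrix with at least $\nu$ rows and $\nu$ columns has rank equal to its own structural rank.

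The property can fail for every choice of weights. Take $\mathcal{L}=\{211,\,2111,\,31,\,3111\}$, with nonzero weights $\alpha,\beta,\gamma,\delta$ in this order. The pairs

$$(\epsilon,211),\quad(2,11),\quad(211,1),\quad(3,111),\quad(31,\epsilon)$$

form a matching. It is maximum, because every edge meets the prefix $\epsilon$ or one of the suffixes $\epsilon,1,11,111$. The rows $2,211,3,31$ vanish outside these four columns, where they read

$$\begin{bmatrix}0&0&\alpha&\beta\\\alpha&\beta&0&0\\0&\gamma&0&\delta\\\gamma&0&\delta&0\end{bmatrix}.$$

The combination of these rows with coefficients $(\delta,\gamma,-\beta,-\alpha)$ is zero. So the selected block is always singular.

The remedy is to scan the words in the right order. Go through the prefixes by nonincreasing length. Keep a prefix when it raises the matching number between the prefixes scanned so far and all suffixes. Separately, do the same for the suffixes. Quattoni *et al.* also start from the longest prefixes, in a heuristic aimed at speed. Applied on both sides, this order guarantees correctness.

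**Theorem 4** *(Structural Rank)* For almost all weights on $\mathcal{L}$, the Hankel matrix has rank $\nu$, and the kept prefixes and suffixes index a nonsingular $\nu\times\nu$ block. Rank $\nu$ is also attained with weights taken from any prescribed set of two real numbers.

*Proof:* The prefixes form a tree whose data matrix, for the labels $f(u)$, is $\mathbf{H}$. Take $X_u=\mathbb{R}$ for $u\in\mathcal{L}$ and $X_u=\{0\}$ otherwise. Then $R_u$ is spanned by the unit vectors of the neighbours of $u$. By Rado's theorem, (5) equals $\nu$. Theorem 1 gives rank $\nu$ for some weights, hence for almost all. It also gives the last assertion, since two points have affine hull $\mathbb{R}$.

The prefixes scanned up to any moment are closed under taking children, so they form a forest. By the same argument, for almost all weights, the rank of their rows equals their matching number at every moment. A prefix is therefore kept exactly when its row is independent of the earlier rows, and the kept rows form a basis of the row space.

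Reversing all words transposes $\mathbf{H}$, so the kept columns form a basis of the column space. A row basis and a column basis of a matrix always meet in a nonsingular block. ■

## 5 Conclusion

The worst-case width of an exact linear autoencoder for a forest is given by Rado's formula, as though overlapping subtrees could be labelled independently. For generic real labels this determines the width, the decoder up to a change of basis, and the unseen shapes that are reproduced. The same formula shows that the structural rank of a finite language is attained by its Hankel matrix.

Two questions remain. Proposition 2 concerns errors that are polynomially small, and we have not determined the width needed when a fixed fraction of the variance may be lost. Proposition 1 shows that the formula fails under unrestricted sharing of nodes, but it may survive for restricted classes of graphs, which it would be useful to identify.
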